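# A Short Proof of Private Controlled Classification with a Non-colluding Site

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kantarcıoğlu and Clifton showed how to apply secret classification rules to a private record, and check the rules against a forbidden list, with the help of an untrusted site. This paper gives a simpler protocol and proof in their model, at the same asymptotic cost. We assume that one-way functions exist, that sites communicate privately and do not collude, and that at most one rule applies to the record. The results are correct when the sites follow the protocol, and privacy holds even if one site cheats. The helper learns the input sizes, the numbers of satisfied literals, and the number of forbidden rules in use. The proof rests on the fact that randomly relabelling disjoint sets reveals only their sizes.

**Keywords**

Privacy, Classification, Secure Multiparty Computation

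## 1. INTRODUCTION

Suppose a government wants to assign risk levels to airline passengers using records held by a credit agency. If the agency hands over its records, the passengers lose their privacy. If the government hands over its rules, they may leak to the people they are meant to catch. The agency also has a list of discriminatory rules, and wants to know that none of them is being used.

Kantarcıoğlu and Clifton [10] reconcile these demands by adding a third site that colludes with neither party. Their main result is a protocol, of cost linear in the total length of the two rule lists, in which:

- the government learns the class of the record and nothing more;
- the agency learns whether a forbidden rule is present and nothing more;
- the third site learns only sizes and limited information about matches.

Their protocol has three phases and uses three forms of encryption. Each literal is paired with a dummy value, the pairs are randomly swapped, and the attributes are scrambled. The class returns to the government through the agency. Forbidden rules are detected in a further exchange under commutative encryption.

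We prove the result from one-way functions alone, under the same conditions: at most one rule applies, sites do not collude, and correctness is promised when they follow the protocol. Classification becomes a test of set inclusion, and verification a test of disjointness. A secret permutation preserves both tests and hides everything but the sizes of intersections. Each party therefore sends the third site one message and receives one answer, and a single simulation covers both tasks. The dummy values, swaps, attribute scrambling and commutative encryption are no longer needed.

## 2. RELATED WORK

The closest work is [10]. Its result is stated in prose, in Sections 1, 3 and 4, and Theorem 3.1 below collects those statements. We keep its idea of offering two values for each attribute, the true one and a "don't care".

The other ingredients also have precedents. Sending one message each to an untrusted referee is the model of Feige, Kilian and Naor [4]. Our test for forbidden rules is the server-aided set intersection method of Kamara, Mohassel, Raykova and Sadeghian [9], in which a server compares labels produced by a pseudorandom permutation. Writing a conjunction as a set inclusion is familiar in predicate encryption [2]. Masking a secret by one pad per condition is standard in conditional disclosure of secrets [5], and the symmetric hidden vector encryption of Lai et al. [11] uses pseudorandom pads in this way. SplitBox [1] also evaluates secret wildcard rules at non-colluding servers, but shows them where the wildcards are. What is offered here is an encoding under which one relabelling argument proves the whole result of [10].

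### 2.1 Secure Multiparty Computation

We use the model of [10, Section 2.1]. Sites communicate over private channels and do not collude. A cheating site may corrupt the results, but must not gain access to the private data of the others.

The *view* of a site consists of its input, its random choices and the messages it receives. Privacy is proved by giving an efficient *simulator* that sees only what the site is allowed to know, and whose output is computationally indistinguishable from the view. No protocol can stop a cheater from changing its own input. The simulator of a cheater may therefore ask once for the result on an input of its choice.

The security parameter $t$ is an even integer, the length of an encrypted value. Adversaries are polynomial-size circuits. We use no general theorem on secure computation, only the existence of block ciphers in the following standard form.

**THEOREM 2.1.** [3; 6; 8; 12] *If one-way functions exist, there is a pseudorandom function $E$ with $t$-bit keys, inputs and outputs. For each polynomially bounded $b\ge 1$ there is then a pseudorandom permutation of $\{0,1\}^{bt}$ with $O(t)$-bit keys. Under every key it is a bijection that can be evaluated and inverted with $O(b)$ calls to $E$.*

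Pseudorandom means that, under a random key, oracle access cannot be efficiently distinguished from access to a uniformly random function or permutation. The permutation can be taken to be three Feistel rounds, each compressing its input to a key $y$ by CBC-MAC and expanding this to $E_y(1),E_y(2),\dots$. We count a call to $E$ as one *encryption*.

## 3. PRIVATE CONTROLLED CLASSIFICATION

We state the problem and the theorem, rewrite the inputs as sets, and then give the protocol and its proof. General circuit evaluation [7] could also solve the problem, but as in [10] the aim is a direct solution of linear cost.

### 3.1 Problem Statement

Site $D$ holds a record $x=(x_1,\dots,x_v)$ of $n$-bit attributes. A *rule* is a tuple $(a_1,\dots,a_v;c)$, where each $a_j$ is an $n$-bit value or the don't care symbol $*$, and $c$ is a $w$-bit class. Its $j$th literal is satisfied if $a_j\in\{x_j,*\}$. The rule *applies* if all $v$ literals are satisfied.

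Site $G$ holds a set $R$ of $m$ rules, of which at most one applies. The *class of $x$* is the class of that rule, or $\bot$ if there is none. Site $D$ also holds a set $F$ of forbidden rules. Site $G$ should learn the class of $x$, and $D$ should learn whether $F\cap R=\emptyset$.

The sizes $n,v,w,m,|F|$ are public and polynomially bounded in $t$. We take $t>n+w+\lceil\log_2 mv\rceil$. An encrypted value in [10] must already hold an attribute or a class, so this changes $t$ by at most a constant factor.

### 3.2 Untrusted Non-colluding Site

The third site $C$ has no input and is trusted only not to collude.

**THEOREM 3.1.** *Suppose one-way functions exist. In the model of Section 2.1, the problem of Section 3.1 has a protocol with the following properties.*

*(a) If all sites follow the protocol, $G$ always obtains the class of $x$, and $D$ always learns correctly whether $F\cap R=\emptyset$.*

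*(b) If two sites follow the protocol and the third behaves arbitrarily, the view of the third can be simulated from its input, the public sizes, and:*

- *for $D$, whether $F'\cap R=\emptyset$, for one set $F'$ of at most $|F|$ rules of its choice;*
- *for $G$, the class of the first applicable rule (or $\bot$) in one list $R'$ of at most $m$ rules of its choice;*
- *for $C$, the multiset of the numbers of literals satisfied in the rules of $R$, and the number $|F\cap R|$.*

*For a site that follows the protocol, $F'$ is $F$ and $R'$ lists $R$.*

*(c) The protocol uses $O((|R|+|F|)\,v)$ encryptions and sends $O((|R|+|F|)\,vt)$ bits.*

### 3.3 Relabelling Sets

Number the rules, and write the $i$th as $(a_{i1},\dots,a_{iv};c_i)$. A *token* is a triple $(i,j,a)$ with $1\le i\le m$, $1\le j\le v$ and $a\in\{0,1\}^n\cup\{*\}$. Define sets of tokens

$$A=\{(i,j,a): a\in\{x_j,*\}\},\qquad B_i=\{(i,j,a_{ij}):1\le j\le v\}.$$

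Site $D$ can form $A$, which has $2mv$ elements. Site $G$ can form the sets $B_i$, which have $v$ elements each and are pairwise disjoint. The number $k_i=|B_i\cap A|$ counts the satisfied literals of rule $i$, so

$$\text{rule } i \text{ applies}\iff B_i\subseteq A. \tag{1}$$

Write tokens as $t$-bit strings and rules as $(v+1)t$-bit strings. Let $\pi$ act on strings of these two lengths by two independently keyed pseudorandom permutations. For a $t$-bit string $\tau$, let $\kappa(\tau)$ be the first $w$ bits of $E(\tau)$ under a third independent key. We call $\pi(\tau)$ the *label* of $\tau$ and $\kappa(\tau)$ its *pad*.

### 3.4 Protocol for Private Controlled Classification

Site $G$ masks each class with the pads of all the tokens of its rule. Site $D$ releases the pads of the tokens in $A$. Site $C$ can then remove the pads from the applicable rule only, and one further mask $s$ hides that rule's class.

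Sets and tables are sent sorted by label. A missing or wrongly formatted message is replaced by a fixed, correctly formatted one.

---

**Protocol 1** Private classification and verification

**At site $G$:**

1. Choose the keys of $\pi$ and $\kappa$, and $s\in\{0,1\}^w$, at random. Send them to $D$.
2. Number the rules in random order. For $i=1,\dots,m$ put
$$S_i=\pi(B_i),\qquad e_i=c_i\oplus s\oplus\bigoplus_{\tau\in B_i}\kappa(\tau).$$
Send the pairs $(S_i,e_i)$ and the set $\pi(R)$ to $C$.

**At site $D$:**

3. Form the table $T$ with domain $\pi(A)$ and entries $T[\pi(\tau)]=\kappa(\tau)$. Send $T$ and the set $\pi(F)$ to $C$.

**At site $C$:**

4. Tell $D$ whether $\pi(F)\cap\pi(R)=\emptyset$.
5. For the first $i$ with $S_i\subseteq\operatorname{dom}T$, send $y=e_i\oplus\bigoplus_{z\in S_i}T[z]$ to $G$. If there is no such $i$, send $\bot$.

**At site $G$:**

6. Output $y\oplus s$, or $\bot$ if $\bot$ was received.

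---

Since $\pi$ is a bijection, $S_i\subseteq\operatorname{dom}T$ exactly when $B_i\subseteq A$. By (1), step 5 finds the applicable rule if there is one. Its pads cancel, leaving $y=c_i\oplus s$. Thus $G$ outputs the class of $x$.

### 3.5 Checking for Forbidden Rules

Again because $\pi$ is a bijection, $\pi(F)$ and $\pi(R)$ are disjoint exactly when $F$ and $R$ are. This completes the proof of (a).

The check differs from that of [10] in two ways. There, $C$ is allowed to see which literals of a compared rule agree with each forbidden rule. Here it sees only $|F\cap R|$, which is zero for an acceptable rule set.

Also, the check in [10] reuses a row of the encrypted rule matrix, whereas ours tests all of $R$ through separately sent labels. A cheating $G$ could falsify the verdict by sending the labels of other rules. This is a corruption of results, which the model permits; neither [10] nor Theorem 3.1 claims to prevent it. The audit suggested in [10] remains available: if ordered to cooperate, $C$ and $D$ can decode the pairs $(S_i,e_i)$ and expose the rules actually used.

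### 3.6 Security of the Protocol

We prove (b) one site at a time.

**Site $D$.** The simulator gives $D$ random keys and a random $s$, and reads the set $\Phi$ that $D$ sends in place of $\pi(F)$. Let $F'$ be the set of rules in $\pi^{-1}(\Phi)$. The only other message $D$ receives says whether $\Phi\cap\pi(R)=\emptyset$, that is, whether $F'\cap R=\emptyset$. The simulator asks for this bit and passes it on. The simulation is exact, and an honest $D$ gives $F'=F$.

**Site $G$.** The simulator runs $G$ and reads the keys, the mask $s$ and the pairs $(S_i,e_i)$ that it sends. It computes

$$B'_i=\pi^{-1}(S_i),\qquad c'_i=e_i\oplus s\oplus\bigoplus_{\tau\in B'_i}\kappa(\tau).$$

The only message $G$ receives is $c'_i\oplus s$ for the first $i$ with $B'_i\subseteq A$, or $\bot$ if there is none.

For a fixed string $\tau$, the condition $\tau\in A$ is always false if $\tau$ is not a token, always true if it is a token ending in $*$, and otherwise an equation $x_j=a$. Hence $B'_i\subseteq A$ is either visibly contradictory or the condition of a rule. The simulator discards the contradictory cases and lists the others in order, with classes $c'_i$, as $R'$. It asks for the result on $R'$ and passes it on, masked by $s$ unless it is $\bot$. The simulation is exact, and for an honest $G$ the list $R'$ is $R$.

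**Site $C$.** Nothing that $C$ receives depends on what it sends, so it suffices to simulate steps 2 and 3. The keys are random and are used only to evaluate $\pi$ and $\kappa$. By Theorem 2.1 we may replace the two permutations and $\kappa$, one at a time, by uniformly random ones; the view changes indistinguishably.

First fix $\pi$ and the order of the rules. We claim that the entries of $T$ and the strings $e_i$ are independent and uniform. To see this, reveal them in the following order.

- The entries of $T$ are values of $\kappa$ at distinct points.
- If a rule applies, its $e_i$ is masked by $s$, which has not yet been used.
- Every other rule has a token in $B_i\setminus A$. The pad of this token masks $e_i$, and occurs neither in $T$ nor in any other $e_{i'}$.

Each string is uniform given the preceding ones, which proves the claim.

It remains to simulate the sets $\pi(A),\pi(B_1),\dots,\pi(B_m),\pi(R),\pi(F)$. They are unions of the images of the pairwise disjoint pieces

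$$B_i\cap A,\quad B_i\setminus A\quad(1\le i\le m),\qquad A\setminus\bigcup_i B_i,\qquad R\cap F,\quad R\setminus F,\quad F\setminus R.$$

With $d=|F\cap R|$, these pieces have sizes

$$k_i,\quad v-k_i,\qquad 2mv-\sum_i k_i,\qquad d,\quad m-d,\quad |F|-d.$$

A uniformly random permutation maps disjoint sets to uniformly random disjoint sets of the same sizes. So the simulator orders the given multiset at random to obtain $k_1,\dots,k_m$, draws disjoint random sets of these sizes from the strings of the appropriate lengths, and takes the same unions. It fills in the entries of $T$ and the $e_i$ with independent random strings. This reproduces the view of $C$ and proves (b).

## 4. COST ANALYSIS

Site $D$ labels and pads $2mv$ tokens, and $G$ does the same for $mv$ tokens. Each token costs $O(1)$ encryptions and $O(t)$ transmitted bits. The two sites also label $m+|F|$ whole rules, each costing $O(v)$ encryptions and $(v+1)t$ bits. The keys, the mask, the strings $e_i$ and the two answers add $O(mt)$ bits.

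The totals are $O((|R|+|F|)\,v)$ encryptions and $O((|R|+|F|)\,vt)$ bits, the bounds of [10]. This proves (c) and completes the proof of Theorem 3.1. ∎

## 5. CONCLUSIONS

In the non-colluding model of Kantarcıoğlu and Clifton, one-way functions suffice for private controlled classification at linear cost. The two parties with inputs receive nothing but keys and their answers. The third site sees randomly relabelled sets and random-looking masks.

Two improvements lie outside the result proved here: hiding the match counts from the third site, and guaranteeing the verdict when the rule owner cheats. It would be useful to obtain either at the same cost with a comparably short proof.
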